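# The critical speed in the lion and man problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** David Gale's lion and man problem is studied when the lion moves by at most 1 per round and the man by at most $v>1$. A slower lion can still achieve exact capture, and the largest speed he can cope with is determined to leading order. In the quadrant, if the lion starts at least one unit ahead in both coordinates, this critical speed is $1+1/(2P^2)+O(P^{-3})$, where $P$ is the perimeter of the triangle of points closer to the man than to the lion. In a simple polygon, with moves along shortest paths and the worst initial positions, it is $1+1/(2D^2)+O(D^{-4})$, uniformly in the shape, where $D$ is the diameter of the largest inscribed disc. In a disc of diameter greater than 2 it is found exactly. The lion strategy relies on a moving center, and a fixed center is shown to be insufficient in long rectangles.

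## I. Introduction

The outcome of a pursuit-evasion game depends strongly on how time is modeled. In continuous time, a man in a circular arena escapes a lion of the same speed [1]. When the players move in turns, the lion wins. Turn-based strategies for a single lion have therefore become basic components of pursuit algorithms in polygons and in more general domains [2]–[5].

Many of these strategies come from Gale's problem, which is played in the nonnegative quadrant with equal speeds. Sgall [6] solved it by keeping the lion between the man and a fixed *center*. Casini and Garulli [7] recomputed the center at each move and obtained a smaller bound on the capture time. Further rules for updating the center are given in [8] for the quadrant and in [9] for convex polygons. In these works the center is moved to shorten a game which the lion would win anyway.

A lion who wins with something to spare might use the surplus to compensate for a lack of speed. This suggests a question which does not seem to have been asked: *how much faster than the lion must the man be in order to escape?* A faster man in a disc has been studied in continuous time [10], [11], where capture is not expected and the issue is how close the lion can get. The nearest turn-based results concern graphs. A graph with Gromov hyperbolicity constant $h$ is won by a cop of speed $r+2h$ against a robber of speed $2r$ [12]. Conversely, if a slower cop wins against a robber of speed $s$, then $h=O(s^2)$ [13]. The first result yields a slower winning cop only when his step exceeds the hyperbolicity constant. Neither result locates the threshold in an arena which is many steps wide.

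This paper answers the question in the quadrant and in simple polygons. To each speed $1<v<\sqrt2$ corresponds the radius
$$R=\frac{v^2}{2\sqrt{v^2-1}} .$$
The man survives forever on any circle of radius larger than $R$ whose disc lies in the arena. The lion, once in position, can keep the man out of any disc of radius smaller than $R$, and can slowly drag that disc along a path of his choice. In the quadrant he drags it into the corner, which gives a threshold governed by the perimeter of a triangle, provided that his initial lead is not too small (Theorem 1). In a polygon he drags it along the medial axis, which gives a threshold governed by the largest inscribed disc (Theorem 2).

Section II states the game. Section III recalls the known strategies and shows how a faster man defeats a fixed center. The new strategy is presented in Section IV. It is analyzed in the quadrant in Section V and in polygons in Section VI. Section VII contains some final remarks.

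## II. Problem formulation

The Euclidean norm is denoted by $\|\cdot\|$, the inner product by a dot, and $\mathbf 1=(1,1)$. The *arena* is the quadrant $Q=\mathbb R^2_+$, a closed disc, or a simple polygon together with its interior. The length of the shortest path from $X$ to $Y$ in the arena is $d(X,Y)$. In a convex arena, $d(X,Y)=\|X-Y\|$.

Let $M_t$ and $L_t$ be the positions of the man and of the lion at time $t$, with $M_0\ne L_0$. In each round, the man first moves to a point $M_{t+1}$ of the arena with $d(M_t,M_{t+1})\le v$. The lion then moves to a point $L_{t+1}$ with $d(L_t,L_{t+1})\le1$. The lion wins if $L_{t+1}=M_{t+1}$ for some $t$, and otherwise the man wins. Thus the man survives a round exactly when $d(L_t,M_{t+1})>1$. In the quadrant, both coordinates of $L_0-M_0$ are assumed to be positive, since otherwise the man escapes even for $v=1$.

A lion strategy which wins for some $v$ also wins for all smaller speeds.

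**Definition 1.** In the quadrant, the *critical speed* $v_*$ of the initial positions $(M_0,L_0)$ is the supremum of the speeds $v$ for which the lion has a winning strategy. The critical speed of a bounded arena is the supremum of the speeds for which he has a winning strategy from all initial positions.

From now on $1<v<\sqrt2$. Set
$$
\delta=\sqrt{v^2-1},\qquad R=\frac12\Big(\frac1\delta+\delta\Big),\qquad \Lambda=\frac12\Big(\frac1\delta-\delta\Big),\qquad \theta=\frac{2\delta^2}{v^2},\qquad \kappa=1-\theta .
$$
Then $\delta,\theta,\kappa\in(0,1)$, $1<R<1/\delta$, and
$$
\theta R=\delta,\qquad \kappa R=\Lambda,\qquad \kappa v^2=1-\delta^2,\qquad R^2-\Lambda^2=1. \tag{1}
$$
In particular $(\kappa v)^2<1-\delta^2$.

## III. Fixed center strategies

In the strategy of [6], the center is the point $C^F$ on the ray from $M_0$ through $L_0$, beyond $L_0$, whose distance from $L_0$ equals its larger coordinate. After each move of the man, the lion advances as far as he can along the segment from $C^F$ to the man. For $v=1$, capture takes at most $\lceil m_0^2\rceil$ moves, where $m_0$ is the smaller coordinate of $C^F$. The strategy of [7] applies the same rule to a center recomputed from the current positions.

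A faster man has a simple resource which is unavailable when $v=1$. It is a Euclidean counterpart of the obstruction given by long cycles in [13, Lemma 1].

**Proposition 1.** *If the man stands on the boundary of a disc of radius $\rho>R$ contained in the arena, then he wins, wherever the lion is.*

*Proof.* Two points of the circle are at distance $v$ from the man. Their mutual distance is $2v\sqrt{1-v^2/(4\rho^2)}$. This expression increases with $\rho$ and equals 2 at $\rho=R$. Hence one of the two points is at distance greater than 1 from the lion. The man moves there and repeats. ∎

Against a fixed center, the man does not need the whole circle.

**Proposition 2.** *Let the arena be convex and contain the disc of radius $v$ about $M_0$. Let $C$ be a point with $\|M_0-C\|>R$. If $L_t$ lies on the line through $C$ and $M_t$ at every time $t$, then the man wins.*

*Proof.* Let $\rho=\|M_0-C\|$ and choose $X$ with $\|X-C\|=\rho$ and $\|X-M_0\|=v$. Each of $M_0$ and $X$ is at distance $v\sqrt{1-v^2/(4\rho^2)}>1$ from the line joining $C$ to the other. The man alternates between these two points. ∎

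Consider a rectangle of width 3 and length greater than $2R+3$. For every $C$, one of the two points of the long axis at distance $3/2$ from the short sides satisfies the hypotheses on $M_0$. So a lion tied to a fixed center loses in long rectangles, however small $v-1$ is. Theorem 2 will show that the length is irrelevant when the center is allowed to move.

## IV. Shadow lion strategy

In the *Shadow Lion Strategy* (SLS), the lion does not advance as far as he can. He divides the path from the center to the man in a fixed ratio.

**Definition 2.** For points $C,M$ of the arena, the *shadow* $S(C,M)$ is the point of the shortest path from $C$ to $M$ at distance $\kappa\,d(C,M)$ from $C$. In a convex arena, $S(C,M)=\theta C+\kappa M$.

*Shadow Lion Strategy.* Suppose that $L_t=S(C_t,M_t)$ and that the man moves to $M_{t+1}$.

- If $d(L_t,M_{t+1})\le1$, the lion captures him.
- Otherwise, the lion selects a center $C_{t+1}$ with $d(C_t,C_{t+1})\le3/4$ and moves to $S(C_{t+1},M_{t+1})$.

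The initial approach to the shadow and the selection of the centers are specified in Sections V and VI.

All the arenas considered are CAT(0) spaces for the metric $d$ (see [14] for polygons). This property was used for pursuit games in [15], and to extend Sgall's strategy in [5]. It implies that shortest paths are unique and that, for all points of the arena,
$$
d\big(S(C,M),S(C^+,M^+)\big)\le\theta\,d(C,C^+)+\kappa\,d(M,M^+), \tag{2}
$$
$$
d\big(X,S(C,M)\big)^2\le\theta\,d(X,C)^2+\kappa\,d(X,M)^2-\kappa\theta\,d(C,M)^2 . \tag{3}
$$
Inequality (2) is the convexity of the metric [16, Prop. II.2.2]. In the plane, (3) holds with equality, and the general case follows by triangle comparison.

**Proposition 3.** *Every move of the SLS has length at most 1.*

*Proof.* By (2), the length is at most $\frac34\theta+\kappa v$. Since $\kappa=(2-v^2)/v^2$,
$$\frac{1-\kappa v}{\theta}=\frac{v(v+2)}{2(v+1)}\ge\frac34 . \qquad ∎$$

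**Proposition 4.** *Let $S=S(C,M)$ and $m=d(C,M)$. Suppose that $d(M,M^+)\le v$ and $d(S,M^+)>1$. Then*

*i) $d(C,M^+)>\kappa m+\theta R$;*

*ii) every point $X$ of the shortest path from $M$ to $M^+$ satisfies*
$$d(C,X)^2\ge\psi(m):=\kappa\Big(m^2-\frac{(v-1)^2}{\theta^2}\Big).$$

*Moreover, $\psi(R)>\Lambda^2$.*

*Proof.* Apply (3) to $X=M^+$. Since $1-\kappa v^2=\theta^2R^2$ by (1), one gets
$$d(C,M^+)^2>\kappa m^2+\theta R^2\ge(\kappa m+\theta R)^2,$$
which proves i).

For ii), put $a=d(S,X)$. Then $d(X,M^+)>1-a$, so that $d(M,X)<a+(v-1)$. By the Cauchy–Schwarz inequality,
$$\kappa\,d(M,X)^2\le a^2+\kappa(v-1)^2/\theta .$$
Substitution into (3) cancels $a^2$ and gives ii).

Finally, $\theta R=\delta$ gives $\psi(R)=2\kappa R^2/(v+1)$. This exceeds $\kappa^2R^2=\Lambda^2$, because $\kappa(v+1)<2\kappa v<2$. ∎

Fix $\mu<R$. By item i), in every round of the SLS which the man survives,
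$$
d(C_t,M_t)\ge\mu\quad\Longrightarrow\quad d(C_t,M_{t+1})>\mu+\theta(R-\mu). \tag{4}
$$
The lion can therefore displace the center by $\min\{\theta(R-\mu),3/4\}$, in any direction, and still have the man at distance at least $\mu$ from it. The radius $R$ at which this margin vanishes is the same as in Proposition 1.

## V. Capture analysis in the quadrant

Put
$$
g=\|L_0-M_0\|,\qquad u=(u_1,u_2)=\frac{L_0-M_0}{g},\qquad p=u\cdot\frac{L_0+M_0}{2},\qquad \omega=u_1+u_2-1 .
$$
Then $0<\omega\le\sqrt2-1$ and $2u_1u_2=\omega(\omega+2)$. Also $p\ge g/2$, since $u\cdot M_0\ge0$.

**Definition 3.** Let $T=\{X\in Q:u\cdot X\le p\}$ be the triangle of points at least as close to $M_0$ as to $L_0$. Its perimeter is denoted by $P$, and the *lead* of the lion is $\Delta=g\omega$.

The sides of $T$ are $p/u_1$, $p/u_2$ and $p/(u_1u_2)$. Hence
$$
P=\frac{2p}{\omega}=\frac{\|L_0\|^2-\|M_0\|^2}{\Delta},\qquad \Delta=\|L_0-M_0\|_1-\|L_0-M_0\| ,
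$$
where $\|\cdot\|_1$ is the sum of the absolute values of the coordinates. The lead is at least $2-\sqrt2$ times the smaller coordinate of $L_0-M_0$.

Let $B_\rho$ be the disc with center $\rho\mathbf 1$ and radius $\rho$. The minimum of $u\cdot X$ on $B_\rho$ is $\rho\omega$. So $P$ is the diameter of the largest of these discs which meets $T$.

### A. The lion's side

In this subsection, assume that for some $0<\gamma\le1/4$,
$$
P+\frac5\Delta\le(1-\gamma)\Big(\frac1\delta-\delta\Big). \tag{5}
$$
Set $\lambda=(1-\gamma)\Lambda$, $\mu=(1-\gamma)R$ and $C_0=\lambda\mathbf 1$. By (1) and (5),
$$
2\lambda\ge P+\frac5\Delta,\qquad \mu-\lambda=\theta\mu,\qquad \theta\lambda\mu<\frac12,\qquad \mu^2-\lambda^2\ge\frac9{16}>\frac{v^2}4 . \tag{6}
$$
Every side of $T$ is shorter than $P/2$, so all points of $T$ have norm less than $\lambda$. For $0<c\le\lambda$, define the corner region
$$K(c)=\{X\in[0,c]^2:\ \|X-c\mathbf 1\|\ge\mu\}.$$
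The first lemma shows that the man cannot jump out of it.

**Lemma 1.** *Let $M\in K(c)$ and $M^+\in Q$ satisfy $\|M^+-M\|\le v$ and $\|M^+-c\mathbf 1\|\ge\mu+\eta$, where $\eta\ge0$. Then $c^+=c-\eta/\sqrt2$ is positive and $M^+\in K(c^+)$.*

*Proof.* The segment $MM^+$ has length at most $v$, and both its ends are at distance at least $\mu$ from $c\mathbf 1$. All its points are therefore at distance at least $\sqrt{\mu^2-v^2/4}>\lambda\ge c$ from $c\mathbf 1$. So it misses the two sides of $[0,c]^2$ which meet at $c\mathbf 1$. As it lies in $Q$, one has $M^+\in[0,c)^2$. It follows that $\sqrt2c\ge\mu+\eta$, and hence $c^+>0$.

By the triangle inequality, $\|M^+-z\mathbf 1\|\ge\mu$ for all $z\in[c^+,c]$. If $z$ is the larger coordinate of $M^+$, then $z<c$ and $\|M^+-z\mathbf 1\|\le z<\mu$. Hence $z<c^+$, and $M^+\in K(c^+)$. ∎

**Lemma 2.** *Let $S_0=S(C_0,M_0)$. Then $M_0\in K(\lambda)$, and every $X\in\mathbb R^2$ with $\|X-C_0\|\le\mu$ satisfies $\|X-L_0\|<\|X-S_0\|$.*

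*Proof.* For such $X$, one has $u\cdot X\ge\lambda(1+\omega)-\mu=\lambda\omega-\theta\mu$. Moreover, $g\le2p=\omega P<\lambda$. By (6),
$$
\|X-M_0\|^2-\|X-L_0\|^2=2g(u\cdot X-p)\ge\Delta(2\lambda-P)-2g\theta\mu>4 .
$$
In particular $X\ne M_0$. Since $M_0\in T\subset[0,\lambda]^2$, this proves $M_0\in K(\lambda)$.

Next, $S_0-M_0=\theta(C_0-M_0)$, with $\|C_0-M_0\|\le\sqrt2\lambda$, and $\|X-M_0\|\le(1+\sqrt2)\mu$. Therefore
$$
\|X-S_0\|^2\ge\|X-M_0\|^2-2\sqrt2(1+\sqrt2)\,\theta\lambda\mu>\|X-M_0\|^2-(2+\sqrt2).
$$
The claim follows from $2+\sqrt2<4$. ∎

The lion now has to reach the shadow without letting the man out of the corner. For this he applies to the shadow the classical method of parallel pursuit, used in discrete time in [3].

**Lemma 3.** *Within $1+\delta^{-2}$ moves, the lion can either capture the man or reach a position with $L_t=S(C_0,M_t)$ and $M_t\in K(\lambda)$.*

*Proof.* Write $S_t=S(C_0,M_t)$. By Lemma 2, $S_0\neq L_0$. Let $w$ be the unit vector in the direction of $S_0-L_0$, and let $w^\perp$ be a unit vector orthogonal to it.

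Both coordinates of $w$ are negative. Indeed, suppose that $w_i\ge0$, and let $X$ be obtained from $S_0\in[0,\lambda]^2$ by raising its $i$-th coordinate to $\lambda$. Then $\|X-C_0\|\le\lambda$ and $w\cdot X\ge w\cdot S_0$. So $X$ is closer to $S_0$ than to $L_0$, contrary to Lemma 2.

Until he reaches the shadow, the lion maintains the relation $S_t=L_t+g_tw$ with $g_t>0$. Write $S_{t+1}-S_t=aw+bw^\perp$, so that $a^2+b^2\le(\kappa v)^2<1-\delta^2$. If he cannot capture the man, he proceeds as follows:

- if $\|S_{t+1}-L_t\|\le1$, he moves to $S_{t+1}$ and the approach ends;
- otherwise, he moves by $\sqrt{1-b^2}\,w+bw^\perp$.

In the second case, $|g_t+a|>\sqrt{1-b^2}>|a|$. Hence $g_t+a>\sqrt{1-b^2}$, and $g_{t+1}=g_t+a-\sqrt{1-b^2}$ is positive. The point $L_{t+1}=S_{t+1}-g_{t+1}w$ lies in $Q$, so the move is legal. Furthermore, $w\cdot(L_t+S_t)$ increases, by $a+\sqrt{1-b^2}$. The bisector of $L_t$ and $S_t$ thus moves in the direction $w$, and Lemma 2 implies that, until the approach ends,
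$$
\|X-C_0\|\le\mu\quad\Longrightarrow\quad\|X-L_t\|<\|X-S_t\| . \tag{7}
$$

Suppose that $M_t\in K(\lambda)$ and that the man survives the next round. If $\|M_{t+1}-C_0\|<\mu$, then (7) gives $\|M_{t+1}-S_t\|>1$. Proposition 4 then gives $\|M_{t+1}-C_0\|>\kappa\mu+\theta R>\mu$, a contradiction. So $\|M_{t+1}-C_0\|\ge\mu$, and Lemma 1 with $\eta=0$ yields $M_{t+1}\in K(\lambda)$. By induction, this holds through the last round of the approach.

Each move of the second kind increases $w\cdot L_t$ by more than $\delta$, and $w\cdot L_t\le0$ at all times. Since the midpoint of $L_0M_0$ lies in $T$, one has $\|L_0\|\le\|L_0+M_0\|<2\lambda<1/\delta$. Hence there are fewer than $\delta^{-2}$ such moves. ∎

### B. The man's side

**Lemma 4.** *If $P\ge1/\delta+12$, the man can reach, without being caught, the boundary of a disc of radius larger than $R$ contained in $Q$.*

*Proof.* Note that $P>13$, and let $\rho=(P-11)/2$. Then $2\rho\ge1/\delta+1>2R$. Consider the convex set $Q_\rho=B_\rho+\mathbb R^2_+$. It contains $B_{\rho'}$ for every $\rho'\ge\rho$. Each of its points lies in a translate of $B_\rho$ contained in $Q$. By sliding this disc in the direction $\mathbf 1$, the point can be brought onto its boundary. So it suffices to reach $Q_\rho$.

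We claim that $Q_\rho$ contains a segment of the bisector $u\cdot X=p$ whose half-length $a$ satisfies $a^2>1+g$.

If $g\le4$, let $Z\in B_\rho$ satisfy $u\cdot Z=\rho\omega$. The set $Z+\mathbb R^2_+\subset Q_\rho$ cuts the bisector in a segment of length
$$\frac{p-\rho\omega}{u_1u_2}=\frac{11}{\omega+2}\ge\frac{11}{1+\sqrt2}.$$
Thus $a^2>5\ge1+g$.

If $g>4$, take $\rho'=(P-5)/2$. The disc $B_{\rho'}$ crosses the bisector to the depth $h=p-\rho'\omega=5\omega/2=5p/P$, and $h<3/2$. Its chord on the bisector satisfies
$$a^2=h(2\rho'-h)=5p\,\frac{P-5-h}{P}>\frac{5p}{2}\ge\frac{5g}{4}>1+g .$$
This proves the claim.

Along the bisector, the distance from $M_0$ is $\sqrt{g^2/4+z^2}$, where $z$ is the signed distance from the midpoint of $L_0M_0$. This function is even and convex. On the segment just found, it therefore varies by at least $\sqrt{g^2/4+a^2}-g/2>1$. Consequently there are an integer $k\ge1$ and a point $X$ of the segment with $k<\|X-M_0\|\le kv$.

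The man goes straight to $X$ in $k$ equal steps. All his positions lie in $T$, so
$$\|M_j-L_0\|\ge\|M_j-M_0\|>j,\qquad j=1,\dots,k.$$
Hence he is not caught on the way. ∎

### C. The threshold

**Theorem 1.** *Consider the game in the quadrant, with $1<v<\sqrt2$ and $\delta=\sqrt{v^2-1}$.*

*i) If $P+5/\Delta<1/\delta-\delta$, the lion wins. If (5) holds with $0<\gamma\le1/4$, he needs at most $2/(\gamma\delta^2)$ moves.*

*ii) If $P\ge1/\delta+12$, the man wins.*

*Proof.* Item ii) follows from Lemma 4 and Proposition 1.

In item i), condition (5) holds for some $\gamma\in(0,1/4]$. The lion first applies Lemma 3. He then plays the SLS with centers $C_t=c_t\mathbf 1$, starting from $\lambda\mathbf 1$ and moving toward the origin by
$$\eta=\theta(R-\mu)=\gamma\delta<\frac14$$
in each round. By (4) and Lemma 1, $M_t\in K(c_t)$ as long as the man survives. This requires $\sqrt2c_t\ge\mu$, so he survives at most
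$$\frac{\sqrt2\lambda-\mu}{\eta}<\frac{\sqrt2-1}{\gamma\delta^2}$$
rounds of this stage. The total number of moves is at most
$$2+\frac1{\delta^2}+\frac{\sqrt2-1}{\gamma\delta^2}\le\frac{3\gamma+\sqrt2-1}{\gamma\delta^2}<\frac2{\gamma\delta^2}. \qquad ∎$$

**Corollary 1.** *If $P>13$, then*
$$P-12\le\frac1{\sqrt{v_*^2-1}}\le P+1+\frac5\Delta .$$
*In particular, as $P\to\infty$, uniformly over the positions in which the lion is ahead by at least 1 in both coordinates,*
$$v_*=1+\frac1{2P^2}+O(P^{-3}).$$

*Proof.* Apply item ii) with $1/\delta=P-12$ and item i) with $1/\delta=P+1+5/\Delta$. For the positions in the last statement, $\Delta\ge2-\sqrt2$. ∎

Some condition on the lead is necessary. If $g<v-1$, the man runs at full speed in the direction $u$, passes over the lion and is never caught. Yet $P$ remains bounded when $L_0$ tends to $M_0$ along a fixed direction.

To compare with [6], [7], let $r_0\ge m_0$ be the coordinates of $C^F$, in decreasing order. From $L_0=C^F-r_0u$ one obtains $p<u\cdot L_0\le m_0\omega$, that is, $P<2m_0$. Now let $\Delta\ge1$ and choose $\delta$ so that (5) is an equality with $\gamma=1/4$. Theorem 1 gives capture in $O(P^2)$, hence $O(m_0^2)$, moves. This is the order of the bounds in [6], [7], but it holds against a man whose excess speed is a fixed positive fraction of the critical one, for all large $P$.

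## VI. Capture analysis in polygons

Let $\Omega$ be a simple polygon, and let $D$ be the largest diameter of a disc contained in it. A disc in $\Omega$, possibly of radius zero, is *maximal* if no larger disc in $\Omega$ contains it. The *medial axis* $G$ is the set of centers of the maximal discs. It is a compact tree consisting of finitely many segments and parabolic arcs [17], [18]. In particular, its total length is finite.

**Lemma 5.** *For every $\varepsilon>0$ there is a continuous map $f:\Omega\to G$ such that $d(X,f(X))\le D/2+\varepsilon$ for all $X\in\Omega$.*

*Proof.* For $X\in\Omega$, let $B(X)$ be the largest disc in $\Omega$ centered at $X$. It depends continuously on $X$. Suppose that $X$ is an interior point, and choose a point $Z$ where $B(X)$ touches $\partial\Omega$. Every disc in $\Omega$ containing $B(X)$ is tangent to $B(X)$ at $Z$. These discs are therefore nested, and exactly one of them is maximal. Let $\pi(X)$ be its center. Then $d(X,\pi(X))\le D/2$.

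If interior points $X_n$ tend to an interior point $X$ and $\pi(X_n)\to Y$, then $Y\in G$ and $B(Y)\supset B(X)$. Thus $Y=\pi(X)$. Since $G$ is compact, $\pi$ is continuous on the interior of $\Omega$.

The metric $d$ induces the usual topology, and $\Omega$ is homeomorphic to a closed disc. Transporting a slight contraction of that disc gives a continuous map $\varphi$ from $\Omega$ into its interior with $d(X,\varphi(X))\le\varepsilon$. Take $f=\pi\circ\varphi$. ∎

**Lemma 6.** *In a bounded arena, fix a point $C$ and a number $\mu<R$. From any initial positions, in finitely many moves, the lion can either capture the man or reach a position with $L_t=S(C,M_t)$ and $d(C,M_t)\ge\mu$.*

*Proof.* By (2), the point $S(C,M_t)$ moves by at most $\kappa v<1$ per round. The lion runs toward it along a shortest path. He gains at least $1-\kappa v$ in each round, until he lands on it. He then plays the SLS with the constant center $C$. By Proposition 4, as long as the man survives,
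$$R-d(C,M_{t+1})<\kappa\big(R-d(C,M_t)\big).$$
Hence $d(C,M_t)\ge\mu$ after finitely many rounds. ∎

**Theorem 2.** *Let the arena be a simple polygon, with $1<v<\sqrt2$ and $\delta=\sqrt{v^2-1}$.*

*i) If $D\le1/\delta-\delta$, the lion wins from all initial positions.*

*ii) If the polygon is convex, the same holds under the weaker condition $D<v/\delta$.*

*iii) If $D>1/\delta+\delta$, there is an initial position of the man from which he wins, wherever the lion starts.*

*Proof.* Item iii) follows from Proposition 1.

For i) and ii), we first choose $\mu\in(0,R)$ and $\beta>D/2$ with the following property.

(∗) If $d(C_t,M_t)\ge\mu$ and the man survives a round of the SLS, then the shortest path from $M_t$ to $M_{t+1}$ stays at distance at least $\beta$ from $C_t$.

In case i), $\psi(R)>\Lambda^2\ge D^2/4$. By Proposition 4, one can take $\mu$ close to $R$ and $\beta=\sqrt{\psi(\mu)}$. In case ii), the path is a segment of length at most $v$, and by (4) both its ends are at distance at least $\mu$ from $C_t$. Since $R^2-v^2/4=v^2/(4\delta^2)>D^2/4$, one can take $\mu$ close to $R$ and $\beta=\sqrt{\mu^2-v^2/4}$.

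Let $\varepsilon=(\beta-D/2)/2$, let $f$ be given by Lemma 5, and put
$$\eta=\min\{\theta(R-\mu),\ \varepsilon/2,\ 3/4\}.$$
The lion applies Lemma 6 with any center in $G$. He then plays the SLS, obtaining $C_{t+1}$ from $C_t$ by moving a length $\eta$ along the arc of $G$ which leads to $f(M_{t+1})$.

Suppose that $d(C_t,M_t)\ge\mu$ and that the man survives the round. By (∗), every point $X$ of the shortest path from $M_t$ to $M_{t+1}$ satisfies
$$
d\big(C_t,f(X)\big)\ge\beta-D/2-\varepsilon=\varepsilon>\eta . \tag{8}
$$
Thus $C_{t+1}$ is well defined and lies strictly between $C_t$ and $f(M_{t+1})$ in the tree. By (4), $d(C_{t+1},M_{t+1})\ge\mu$, so the argument applies again in the next round.

In that round, (8) and the continuity of $f$ show that $f(M_{t+2})$ lies in the same component of $G\setminus\{C_{t+1}\}$ as $f(M_{t+1})$. This component does not contain $C_t$. The center therefore never turns back, and it traces a simple arc of $G$. This arc grows by $\eta$ in every round which the man survives. Since $G$ has finite length, the man is caught. ∎

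**Corollary 2.** *For every simple polygon with $D>2$,*
$$D^2-3\le\frac1{v_*^2-1}\le D^2+2 ,$$
*and for convex polygons the upper bound can be replaced by $D^2-1$. Hence $v_*=1+1/(2D^2)+O(D^{-4})$ as $D\to\infty$, with a constant independent of the polygon.*

*Proof.* One has $(1/\delta\pm\delta)^2=\delta^{-2}\pm2+\delta^2$, with $0<\delta^2<1$. So item iii) applies when $\delta^{-2}=D^2-3$, and item i) applies when $\delta^{-2}=D^2+2$. Item ii) applies whenever $\delta^{-2}>D^2-1$. ∎

In a circular arena the two sides match exactly.

**Theorem 3.** *The critical speed of a disc of diameter $D>2$ is the unique solution in $(1,\sqrt2)$ of*
$$v_*^2=D\sqrt{v_*^2-1}.$$

*Proof.* As $v$ increases from 1 to $\sqrt2$, the quantity $2R=v^2/\delta$ decreases from $+\infty$ to 2. If $D>2R$, the man wins on the boundary by Proposition 1. If $D<2R$, apply Lemma 6 with $C$ the center of the disc and $D/2<\mu<R$. The inequality $d(C,M_t)\ge\mu$ is impossible, so the man is caught. ∎

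The bound $D^2-1$ in Corollary 2 cannot be lowered. Take a regular $n$-gon, $n\ge7$, with side $s>1/\cos(\pi/n)$. The two neighbors of a vertex are at distance $2s\cos(\pi/n)>2$, so a man of speed $s$ survives on the vertices. Thus $1/(v_*^2-1)\ge1/(s^2-1)$, while $D=s\cot(\pi/n)$. As $s$ decreases to $1/\cos(\pi/n)$, both $1/(s^2-1)$ and $D^2-1$ tend to $\cot^2(\pi/n)$.

For a disc, instead, Theorem 3 gives $1/(v_*^2-1)=D^2-2+O(D^{-2})$. The term of order $D^{-4}$ in the critical speed therefore depends on the shape of the arena.

## VII. Conclusions

In the turn-based game, the lion can be slower than the man and still capture him. The excess speed which he can tolerate is asymptotic to $1/(2\ell^2)$, where $\ell$ is the diameter of the largest disc available to the man. In the quadrant, when the lead is bounded away from zero, $\ell$ is the perimeter $P$. In a simple polygon, for the worst initial positions, $\ell$ is the diameter $D$ of the largest inscribed disc. Moving the center, introduced in [7] to save time, here decides whether the lion wins.

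Theorems 1 and 2 leave narrow windows of speeds undecided, and the bound on the number of moves in Theorem 1 is not claimed to be optimal. The growth of the capture time as $v$ approaches $v_*$ remains open. So does the critical speed of convex arenas in higher dimension. Propositions 3 and 4 still hold there, but an inscribed ball no longer has to separate the arena.
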